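# Distributed Stochastic Optimization with Constant Memory, Constant Communication and Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wang and Srebro (2017) asked for a distributed method that uses the optimal number $n$ of samples, has linear speedup on $m$ machines, and needs only constant memory and communication per machine. For least squares and $m\lesssim\sqrt n$, they obtained a tradeoff between memory and communication. We show that least squares needs no such tradeoff for any $m\le n$. Our method draws $O(n)$ samples and runs in the time of $O(n/m+\operatorname{polylog}n)$ vector operations. Each machine stores, sends and receives $O(1)$ vectors over the whole run. Messages pass between pairs of machines in $O(n^{0.028})$ rounds, and in polylogarithmically many rounds unless $n^{0.5}<m<n^{0.593}$. For general smooth convex losses we obtain constant memory, constant communication and linear speedup up to $m=n^{3/4}/\log n$. This range is optimal for gradient methods up to the logarithm.

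## 1 Introduction

We wish to minimize
$$\phi(w)=\mathbb E_{\xi\sim\mathcal D}\,\ell(w,\xi),\qquad w\in\mathbb R^d,$$
where $\ell$ is convex and $\beta$-smooth in $w$, and $L$-Lipschitz on the ball of radius $B$. The output should be within $O(\varepsilon)$, in expectation, of the best predictor $w_*$ in that ball. Two numbers govern the problem:
$$n=L^2B^2/\varepsilon^2,\qquad \kappa=\beta B^2/\varepsilon .$$
The first is the worst-case sample complexity, and the second is the condition number after regularization. In this introduction $L,\beta,B=\Theta(1)$, so that $\kappa\asymp\sqrt n$.

Suppose that $m$ machines can each draw samples. Wang, Wang and Srebro (2017), henceforth WWS, compare methods by samples, runtime, vectors stored per machine, and vectors sent per machine. They call a method *ideal* if these are $O(n)$, $O(n/m)$, $O(1)$ and $O(1)$, and they leave its existence open. Their main result, Theorem 10, concerns least squares. With memory $b$, their MP-DSVRG method has runtime $O((n/m)\log n)$ and communication $O((n/(mb))\log n)$. Each machine splits its data into about $n/(\kappa m)$ batches, so the method needs $m\lesssim n/\kappa\asymp\sqrt n$.

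One alternative is accelerated minibatch SGD (Cotter et al., 2011). It has linear speedup up to $m=n^{3/4}$, but every machine sends $n^{1/4}$ vectors. No gradient-oracle method has linear speedup beyond this range (Woodworth et al., 2018). For $m\lesssim\sqrt n$, small memory and little communication are available from streaming SVRG (Frostig et al., 2015) and, for least squares, from model averaging (Jain et al., 2018). Accelerated local SGD needs only one round for quadratics whose gradient variance is bounded on all of $\mathbb R^d$ (Woodworth et al., 2020). Least squares with random features does not satisfy that assumption.

Later work concentrates on rounds. Woodworth et al. (2021) determine the minimax rate under bounded variance, up to logarithms. For smooth losses, Dahan et al. (2026) use $O(m)$ rounds. Under interpolation, Novoselov et al. (2026) identify the communication term $\beta B^2/(KR^2)$ for $R$ rounds of $K$ gradient queries, which corresponds to $\kappa m/n$ rounds at linear speedup. For deterministic quadratics of bounded trace, Liu et al. (2023) need $\tilde O(\kappa^{1/3})$ gradients. None of these results gives the ideal guarantee when $m\gg\sqrt n$.

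| Method | Loss | Speedup up to $m=$ | Communication | Memory | Rounds |
|---|---|---|---|---|---|
| Ideal solution | | $n$ | $O(1)$ | $O(1)$ | |
| Acc. minibatch SGD | smooth | $n^{3/4}$ | $O(n^{1/4})$ | $O(1)$ | $n^{1/4}$ |
| Streaming SVRG | smooth | $n^{1/2}$ | $O(\log n)$ | $O(1)$ | $1$ |
| MP-DSVRG | squared | $n^{1/2}$ | $O(\frac{n\log n}{mb})$ | $O(b)$ | $n/(mb)$ |
| **Theorem 7** | smooth | $n^{3/4}$ | $O(1)$ | $O(1)$ | $\le n^{1/4}$ |
| **Theorem 8** | squared | $n$ | $O(1)$ | $O(1)$ | $\le n^{0.028}$ |

*Table 1: Resources at the optimal sample size. The speedup and rounds columns omit logarithmic factors.*

### Our contributions

- For least squares, we attain the ideal solution for all $m\le n/\operatorname{polylog}n$, with absolute constants and in every dimension. For the remaining $m\le n$, the runtime is polylogarithmic.
- The same algorithm takes $O(n^{0.028})$ rounds. Only this bound uses fast matrix multiplication. With classical multiplication it becomes $\tilde O(n^{1/16})$.
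- For all smooth convex losses, we attain the ideal solution for $m\le n^{3/4}/\log n$.

WWS point out that, in the methods they compare, the vectors sent per machine simply count averaging operations across the machines. For our methods these two counts differ, because most steps involve only some of the machines. We therefore report rounds separately. Proposition 9 gives the weaker guarantee we obtain when global averaging is the only permitted operation.

The main observation is that only $O(\kappa)$ of the $n$ gradients need to be computed at rapidly changing points. These can be assigned to successive teams of machines, each of which works once. For least squares, we also shorten the sequence of teams with a preconditioner. Building it costs about $\kappa^2\le n$ vector operations, which fits within the total budget.

**Notations.** We rescale $w$ and $\ell$ so that $\beta=B=1$. This preserves $n$ and $\kappa$, and gives $\varepsilon=1/\kappa$ and $L^2=n/\kappa^2$. We assume $1\le m\le n$ and, increasing $\beta$ if necessary, $\kappa\ge1$. Write
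$$N=n/m,\qquad \|a\|_M^2=a^\top Ma,\qquad F_\gamma(w)=\phi(w)+\tfrac\gamma2\|w\|^2 .$$
The notation $\tilde O$ hides powers of $\log 2n$. As in WWS, the output may lie outside the ball.

For least squares, $\ell(w,\xi)=\frac12(w^\top x-y)^2$ with $\|x\|^2\le\beta$, and we put $\Sigma=\mathbb E\,xx^\top$. The Lipschitz condition at $w=\pm Bx/\|x\|$ implies $B\|x\|^2\le L$. We may thus take $\beta\le L/B$, so **for least squares $\kappa\le\sqrt n$**.

## 2 Vector circuits for distributed optimization

A *vector* consists of $O(d)$ real numbers. A *vector operation* is $O(d)$ arithmetic operations, the drawing of one sample, or one evaluation of $\nabla\ell$.

In a *round*, each machine sends at most one vector to one other machine and receives at most one. There is no server. *Communication* is the largest number of vectors that any machine sends or receives during the run. *Runtime* is elapsed time in vector operations, including waiting, and each round is charged one unit. Our schedules are fixed in advance and do not depend on the data.

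We describe algorithms as layered acyclic circuits whose wires carry $O(1)$ vectors. There are two kinds of gates.

- A *local gate* has $O(1)$ inputs, uses $O(1)$ vectors of memory and may draw samples. Its cost is its number of vector operations.
- A *sum gate* adds any number of inputs and has cost one.

The output of a gate may feed any number of wires. The *size* of a circuit counts gates and wires. Its *time* is the sum over layers of the largest cost in the layer.

**Lemma 1.** *A circuit of size $O(m)$, with $D$ layers and time $\mathcal T$, runs on $m$ machines with $O(1)$ communication and $O(1)$ memory. It takes $O(D\log2m)$ rounds and runtime $O(\mathcal T+D\log 2m)$.*

It is therefore enough to find a shallow circuit of size $O(m)$ and time $O(n/m)$.

## 3 The Relay-SVRG algorithm for stochastic optimization

The iteration combines known ideas: streaming SVRG (Frostig et al., 2015), accelerated minibatch inner steps (Nitanda, 2014), and a decreasing regularizer (Allen-Zhu and Hazan, 2016). As in Woodworth and Srebro (2021), the analysis charges gradient noise to suboptimality. We allow the preconditioner to be applied with noise.

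**Definition 2.** Let $0<\gamma\le\mu\le1$ and $K=\lceil104\sqrt{\mu/\gamma}\rceil$. A *preconditioner of level $\mu$* consists of a possibly random symmetric matrix $W$, and of linear maps $\widehat W_0,\widehat W_1,\dots$ that are i.i.d. with mean $W$ given $W$. They are independent of the algorithm's other samples. With probability at least $1-\gamma^2/2200$ over $W$, the following must hold, where $P=W^{-1}$.

- **(P1)** $0\prec W\preceq I/\mu$, and $F_\gamma$ is $1$-smooth and $\gamma/(12\mu)$-strongly convex in $\|\cdot\|_P$.
- **(P2)** For every $a$, $\ \mathbb E[\|(\widehat W_k-W)a\|_P^2\mid W]\le\|a\|_W^2/(1000K)$.

For every smooth convex loss, $\widehat W_k=W=I/2$ is a preconditioner of level $1$. We call it *trivial*.

**Algorithm 1 (Relay-SVRG).** Set $w_0=0$ and $T=1+\lfloor\log_2\kappa\rfloor$. For $t=1,\dots,T$:

1. Set $\gamma_t=2^{T-t}/\kappa$. Take a preconditioner of some level $\mu_t\in[\gamma_t,1]$, and put
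$$K_t=\lceil104\sqrt{\mu_t/\gamma_t}\rceil,\qquad b_t=\lceil1000K_t/\mu_t\rceil,\qquad n_t=\lceil L^2/\gamma_t^2+200/\gamma_t\rceil .$$
2. Let the *anchor gradient* $g$ be the average of $\nabla\ell(w_{t-1},\xi)$ over $n_t$ fresh samples.
3. Set $p_0=z_0=w_{t-1}$. For $k=0,\dots,K_t-1$, let $\theta_k=2/(k+2)$, draw a fresh minibatch $I_k$ of size $b_t$, and compute
$$\begin{aligned}
u_k&=(1-\theta_k)p_k+\theta_kz_k,\\
g_k&=g+\gamma_tu_k+\frac1{b_t}\sum_{\xi\in I_k}\big(\nabla\ell(u_k,\xi)-\nabla\ell(w_{t-1},\xi)\big),\\
v_k&=\widehat W_kg_k,\qquad p_{k+1}=u_k-v_k,\qquad z_{k+1}=z_k-v_k/\theta_k .
\end{aligned}$$
4. If $\|p_{K_t}-w_{t-1}\|\le2\|g+\gamma_tw_{t-1}\|/\gamma_t$, set $w_t=p_{K_t}$. Otherwise set $w_t=w_{t-1}$.

Output $w_T$.

The error in the anchor gradient tilts the objective by a linear function. The inner loop makes progress on the tilted objective.

**Lemma 3.** *Condition on $w_{t-1}$ and $g$. Let $e=g-\nabla\phi(w_{t-1})$, $f(w)=F_{\gamma_t}(w)+\langle e,w\rangle$ and $\delta(w)=f(w)-\min f$. Then $\mathbb E\,\delta(w_t)\le\delta(w_{t-1})/32$.*

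**Theorem 4 (Convergence of Relay-SVRG).** *For any choice of preconditioners,*
$$\mathbb E\,\phi(w_T)-\phi(w_*)\le14\,\varepsilon .$$
*The anchor gradients use $O(n+\kappa)$ samples in total, and the minibatches use $O(\kappa)$.*

## 4 Communication-efficient preconditioning for least squares

A lower level $\mu$ gives fewer inner steps. Put $G=\Sigma+\mu I$. For least squares, $(\gamma/\mu)G\preceq\nabla^2F_\gamma\preceq G$, so (P1) follows from
$$\tfrac1{12}G^{-1}\preceq W\preceq G^{-1}.\tag{1}$$
We give two constructions for $1/\kappa\le\gamma\le\mu\le1$.

The first averages independent local SGD runs on a linear system. Related constructions appear in Agarwal et al. (2017) and Novoselov et al. (2026).

**Lemma 5 (Local preconditioner).** *There is a preconditioner of level $\mu$ that needs no setup. One application averages the outputs of $O(K)$ parallel local gates, each of cost $O(1/\mu)$.*

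The second inverts a subsampled covariance matrix. Preconditioning by subsampling is standard (see Hendrikx et al., 2020). So are inversion by repeated matrix products (Pan and Reif, 1985) and distributed fast multiplication (Censor-Hillel et al., 2015). Our task is to fit them into a circuit whose gates hold only $O(1)$ vectors. We do so by treating a $\sqrt d\times\sqrt d$ block as one vector.

Fix $\omega\in(2,3]$ such that, for some integer $c\ge2$, real $c\times c$ matrices can be multiplied by a bilinear algorithm with at most $c^\omega$ products. Classical multiplication gives $\omega=3$. The matrix multiplication exponent is below $2.3716$ (Vassilevska Williams et al., 2024), so we may also take $\omega=2.372$.

**Lemma 6 (Explicit preconditioner).** *There is a preconditioner of level $\mu$, with $\widehat W_k=W$, that uses $s=O(\mu^{-1}\log2\kappa)$ samples. For any integer $\tau\ge1$, it can be built by a circuit with $O(\log^22\kappa)$ layers, gates of cost $O(\tau)$, and size*
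$$O\big((s^{\omega/2}+s^2/\tau)\log2\kappa\big).$$
*One application is a circuit of size $O(s)$ with $O(1)$ layers and time $O(1)$.*

These bounds do not depend on $d$.

### 4.1 Efficiency of Relay-SVRG

We start with the guarantee given by the trivial preconditioner.

**Theorem 7 (Efficiency for smooth losses).** *Let $\ell$ be any loss as in Section 1, and suppose $\kappa\le n^{2/3}$. Algorithm 1 attains expected excess loss at most $14\varepsilon$ with $O(n)$ samples, $O(1)$ communication and $O(1)$ memory. It takes $O(\sqrt\kappa\log2m)$ rounds and runtime $O(n/m+\sqrt\kappa\log2m)$.*

Our main result removes the $\sqrt\kappa$ term for the problems covered by Theorem 10 of WWS.

**Theorem 8 (Efficiency for least squares).** *For least squares, every $d$ and every $m\le n$, Algorithm 1 attains expected excess loss at most $14\varepsilon$ with*
$$O(n)\text{ samples},\quad O(1)\text{ communication},\quad O(1)\text{ memory},\quad\text{and runtime }O\Big(\frac nm+\operatorname{polylog}2n\Big).$$
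*The number of rounds is*
$$\tilde O\Big(1+\min\Big\{\frac{\kappa m}{n},\ \frac{\sqrt\kappa}{m^{1/\omega}}\Big\}\Big)\le\tilde O\Big(n^{\frac{\omega-2}{4\omega+4}}\Big).$$
*All constants depend only on $\omega$.*

The two terms in the minimum come from two choices of level. The local preconditioner is limited by time, which permits $\mu=\kappa/N^2$. The explicit one is limited by circuit size, which permits $\mu\approx m^{-2/\omega}$. The bound on rounds therefore first rises with $m$ and then falls. It is polylogarithmic for $m\le n/\kappa$, and again for $m\ge\kappa^{\omega/2}$.

**Proposition 9 (Global averaging only).** *Suppose that machines can communicate only by averaging one vector each and learning the result, at unit cost. Let $A=1+\min\{\kappa m/n,\kappa^{1/3}\}$. For least squares, Algorithm 1 runs with $O(n)$ samples, $O(1)$ memory, $\tilde O(A)$ averaging operations and runtime $O(n/m)+\tilde O(A)$.*

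Thus the memory–communication tradeoff of MP-DSVRG also disappears under this restriction, and linear speedup extends to $m=n^{5/6}/\operatorname{polylog}n$. The exponent $1/3$ is that of Liu et al. (2023).

## 5 Discussion and conclusion

For least squares, Theorem 8 makes samples, runtime, memory and vectors sent per machine optimal simultaneously, apart from an additive polylogarithmic term in the runtime.

For general losses, the range in Theorem 7 is nearly the largest possible with gradient queries. Woodworth et al. (2018, Theorem 1) show that, in high dimension, such methods of sequential depth $D$ have worst-case error $\Omega(\min\{LB/\sqrt D,\ \beta B^2/D^2\})$. Hence they need runtime $\Omega(\sqrt\kappa)$. Theorem 8 avoids this bound by doing matrix arithmetic on the features.

Constant communication per machine does not mean a constant number of rounds. Our bound on rounds is still a small power of $n$ when $n/\kappa\ll m\ll\kappa^{\omega/2}$. If the matrix multiplication exponent equals $2$, this power can be made arbitrarily small. We do not know whether it can be removed unconditionally. Like WWS, we work with real arithmetic and do not count bits.

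## Appendix A. Proof of Lemma 1

Replace each sum and each fan-out by a binary tree. The size grows by a constant factor, and each layer gains $O(\log2m)$ layers of constant cost. There are now $O(m)$ gates, all of bounded degree. Assign $O(1)$ gates to each machine.

Each machine is incident to $O(1)$ wires in the entire circuit. This bounds its communication. It also bounds its memory, even if the machine keeps everything it receives.

Execute the layers in order. After each layer, every message shares a sender or a recipient with $O(1)$ other messages. A greedy coloring delivers them in $O(1)$ rounds. ∎

## Appendix B. Analysis of Relay-SVRG

We use two standard facts. First, let $f$ be convex and $H$-smooth in a Euclidean norm, and let $\delta=f-\min f$. Then
$$\|\nabla f(w)\|_*^2\le2H\delta(w),\qquad \delta(w+a)\le2\delta(w)+H\|a\|^2.\tag{2}$$
The second inequality follows from the first by smoothness and Young's inequality.

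Second, let $f$ be $F_\gamma$ plus a linear function, with minimizer $\tilde w$. Since each loss is convex and $1$-smooth,
$$\mathbb E\|\nabla\ell(w,\xi)-\nabla\ell(\tilde w,\xi)\|^2\le2\big(\phi(w)-\phi(\tilde w)-\langle\nabla\phi(\tilde w),w-\tilde w\rangle\big)\le2\delta(w).$$
Consequently, for all $w,w'$,
$$\mathbb E\|\nabla\ell(w,\xi)-\nabla\ell(w',\xi)\|^2\le4\delta(w)+4\delta(w').\tag{3}$$

### B.1 Proof of Lemma 3

Drop the index $t$ from the parameters. Let $\tilde w$ minimize $f$, and put $\delta_0=\delta(w_{t-1})$ and $\rho=1/(1000K)$. For now, condition on a $W$ that satisfies (P1) and (P2). Let $\mathbb E_k$ denote expectation given the history before step $k$.

**One step.** Put $a_k=\nabla f(u_k)$, so that $\mathbb E_kg_k=a_k$ and $\mathbb E_kv_k=Wa_k$. Let $\sigma_k^2=\mathbb E_k\|v_k-Wa_k\|_P^2$. Then $\mathbb E_k\|v_k\|_P^2=\|a_k\|_W^2+\sigma_k^2$, and hence
$$\begin{aligned}
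\mathbb E_kf(p_{k+1})&\le f(u_k)-\tfrac12\|a_k\|_W^2+\tfrac12\sigma_k^2,\\
\tfrac{\theta_k^2}2\mathbb E_k\|z_{k+1}-\tilde w\|_P^2&=\tfrac{\theta_k^2}2\|z_k-\tilde w\|_P^2-\theta_k\langle a_k,z_k-\tilde w\rangle+\tfrac12\|a_k\|_W^2+\tfrac12\sigma_k^2 .
\end{aligned}$$
Observe that
$$u_k-\theta_k(z_k-\tilde w)=(1-\theta_k)p_k+\theta_k\tilde w.\tag{4}$$
By convexity, $\delta(u_k)-\theta_k\langle a_k,z_k-\tilde w\rangle\le(1-\theta_k)\delta(p_k)$. Adding the two relations above gives
$$\mathbb E_k\Big[\delta(p_{k+1})+\tfrac{\theta_k^2}2\|z_{k+1}-\tilde w\|_P^2\Big]\le\Psi_k+\sigma_k^2,\tag{5}$$
where $\Psi_k=(1-\theta_k)\delta(p_k)+\frac{\theta_k^2}2\|z_k-\tilde w\|_P^2$.

**Bounding the noise.** By (2), (4) and convexity, $\delta(u_k)\le2\Psi_k$. By (3), $W\preceq I/\mu$ and $1/(\mu b)\le\rho$,
$$\nu_k:=\mathbb E_k\|g_k-a_k\|_W^2\le4\rho\,(\delta(u_k)+\delta_0).$$
The two terms in $v_k-Wa_k=W(g_k-a_k)+(\widehat W_k-W)g_k$ are uncorrelated. So (P2) and (2) give
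$$\sigma_k^2\le\nu_k+\rho(\|a_k\|_W^2+\nu_k)\le10\rho\,\delta(u_k)+8\rho\,\delta_0\le20\rho\,\Psi_k+8\rho\,\delta_0 .$$

**Solving the recursion.** Define
$$\Phi_0=\tfrac12\|z_0-\tilde w\|_P^2,\qquad \Phi_{k+1}=\theta_k^{-2}\delta(p_{k+1})+\tfrac12\|z_{k+1}-\tilde w\|_P^2.$$
We have $\theta_0=1$ and $(1-\theta_k)\theta_k^{-2}\le\theta_{k-1}^{-2}$, so $\theta_k^{-2}\Psi_k\le\Phi_k$. Now (5) yields
$$\mathbb E\Phi_{k+1}\le(1+20\rho)\,\mathbb E\Phi_k+8\rho\,\theta_k^{-2}\delta_0 .$$
Strong convexity gives $\Phi_0\le12\mu\delta_0/\gamma$. Since $\theta_k$ decreases and $\theta_{K-1}\le2/K$,
$$\mathbb E\,\delta(p_K)\le\theta_{K-1}^2\mathbb E\Phi_K\le \exp(20\rho K)\Big(\frac{48\mu}{\gamma K^2}+8\rho K\Big)\delta_0\le\frac{\delta_0}{64}.$$

**The final test.** Note that $g+\gamma w_{t-1}=\nabla f(w_{t-1})$. If Step 4 rejects $p_K$, then $\gamma$-strong convexity gives $f(p_K)>f(w_{t-1})$. Thus $\delta(w_t)\le\delta(p_K)$ always.

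Moreover, $f$ is $2$-smooth in the standard norm. For every $W$, Step 4 and (2) therefore ensure
$$\delta(w_t)\le2\delta_0+8\|\nabla f(w_{t-1})\|^2/\gamma^2\le34\,\delta_0/\gamma^2 .$$
The event that (P1) or (P2) fails contributes at most $34\delta_0/2200\le\delta_0/64$ to the expectation. ∎

### B.2 Proof of Theorem 4

Fix a stage, write $\gamma=\gamma_t$, and let $w^\gamma$ minimize $F_\gamma$. Put $\Delta(w)=F_\gamma(w)-F_\gamma(w^\gamma)$. With $e$ and $\delta$ as in Lemma 3,
$$\Delta(w)\le\delta(w)-\langle e,w-w^\gamma\rangle\le\delta(w)+\frac{\|e\|^2}\gamma+\frac\gamma4\|w-w^\gamma\|^2\le\delta(w)+\frac{\|e\|^2}\gamma+\frac{\Delta(w)}2 .$$
So $\Delta\le2\delta+2\|e\|^2/\gamma$. Exchanging the two objectives gives $\delta\le2\Delta+2\|e\|^2/\gamma$. Conditionally on $w_{t-1}$, Lemma 3 then implies
$$\mathbb E\Delta(w_t)\le\tfrac18\Delta(w_{t-1})+3\,\mathbb E\|e\|^2/\gamma .$$
By (3) and $\|\nabla\ell(w_*,\xi)\|\le L$,
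$$\mathbb E\|e\|^2\le\frac{2L^2+8\Delta(w_{t-1})+8\Delta(w_*)}{n_t}.$$
Our choice of $n_t$ gives
$$\mathbb E\Delta(w_t)\le\tfrac14\Delta(w_{t-1})+\tfrac18\Delta(w_*)+6\gamma_t.\tag{6}$$

We show by induction that $\mathcal E_t:=\mathbb E[F_{\gamma_t}(w_t)-F_{\gamma_t}(w_*)]\le13\gamma_t$.

For $t=1$, we have $\gamma_1\in(\frac12,1]$, and (2) gives $\Delta(0)\le2\Delta(w_*)+2$. Hence (6) yields $\mathcal E_1\le\frac12+6\gamma_1\le7\gamma_1$.

For $t>1$, subtract $\Delta(w_*)$ from both sides of (6). Since $\gamma_{t-1}=2\gamma_t$ and $\|w_*\|\le1$,
$$\mathcal E_t\le\tfrac14\mathbb E[F_{\gamma_t}(w_{t-1})-F_{\gamma_t}(w_*)]+6\gamma_t\le\tfrac14\big(\mathcal E_{t-1}+\tfrac{\gamma_t}2\big)+6\gamma_t\le13\gamma_t .$$
Finally $\gamma_T=\varepsilon$, so the excess loss is at most $\mathcal E_T+\varepsilon/2\le14\varepsilon$.

The sample counts follow by summing $n_t=O(n4^{t-T}+\kappa2^{t-T})$ and $K_tb_t=O(1/\gamma_t)$ over $t$. ∎

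## Appendix C. Analysis of the preconditioners

### C.1 Proof of Lemma 5

Let $J=\lceil8/\mu\rceil$. On input $a$, a gate draws fresh features $x_j$ and runs
$$q_0=0,\qquad q_{j+1}=q_j-\tfrac14\big((x_jx_j^\top+\mu I)q_j-a\big).$$
It returns $\bar q=\frac1J\sum_{j<J}q_j$, which is linear in $a$. The mean is $Wa$, where
$$W=\Big(I-\frac1J\sum_{j<J}(I-G/4)^j\Big)G^{-1}.$$
The subtracted average lies between $0$ and $\frac4{J\mu}I\preceq\frac12I$. Therefore $\frac12G^{-1}\preceq W\preceq G^{-1}$, and (1) holds.

Put $q^*=G^{-1}a$. The update direction equals
$$(x_jx_j^\top+\mu I)(q_j-q^*)+(x_jx_j^\top-\Sigma)q^*.$$
Its conditional mean is $G(q_j-q^*)$. Because $\|x_j\|\le1$ and $\mu\le1$, its conditional second moment is at most $4\|q_j-q^*\|_G^2+2\|q^*\|_G^2$. Thus
$$\mathbb E\|q_{j+1}-q^*\|^2\le\mathbb E\|q_j-q^*\|^2-\tfrac14\mathbb E\|q_j-q^*\|_G^2+\tfrac18\|q^*\|_G^2 .$$
Summing over $j$ and using convexity,
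$$\mathbb E\|\bar q-q^*\|_G^2\le\tfrac4J\|q^*\|^2+\tfrac12\|q^*\|_G^2\le\|a\|_{G^{-1}}^2 .$$
The mean minimizes expected squared distance, and $P\preceq2G$. Hence $\mathbb E\|\bar q-Wa\|_P^2\le2\|a\|^2_{G^{-1}}\le4\|a\|_W^2$. Averaging $4000K$ independent gates gives (P2). ∎

### C.2 Proof of Lemma 6

Let $s$ be the least power of two with $s\ge18\mu^{-1}\log(35200\,\kappa^3)$. Let $Z\in\mathbb R^{s\times d}$ have rows $x_i^\top/\sqrt s$, each drawn by its own gate. Then $\|Z\|\le1$. Put $\widehat G=Z^\top Z+\mu I$.

**Concentration.** We use Theorem 7.7.1 of Tropp (2015), applied to both signs. Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le M$ and $\sum_i\mathbb EX_i^2\preceq U$, and let $v=\|U\|$. For $\lambda\ge\sqrt v+M/3$, the theorem gives
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\lambda\Big)\le\frac{8\operatorname{tr}U}v\exp\Big(-\frac{\lambda^2/2}{v+M\lambda/3}\Big).$$
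Let $S=G^{-1/2}\Sigma G^{-1/2}$, so that $S\preceq I$ and $\operatorname{tr}S\le1/\mu$. With $e_1$ a unit vector, take
$$X_i=G^{-1/2}x_ix_i^\top G^{-1/2}-S,\qquad M=\frac1\mu,\qquad U=\frac s\mu(S+e_1e_1^\top),\qquad\lambda=\frac s2 .$$
Then $s/\mu\le v\le2s/\mu$ and $\operatorname{tr}U/v\le2/\mu$. The condition on $\lambda$ holds because $s\mu\ge18$. Except with probability $16\mu^{-1}\exp(-s\mu/18)\le\gamma^2/2200$, we obtain
$$\tfrac12G\preceq\widehat G\preceq\tfrac32G.\tag{7}$$

**The matrix $W$.** Let $r=\min\{s,d\}$. Define the $r\times r$ matrix $C$ as $ZZ^\top+\mu I$ if $s\le d$, and as $\widehat G$ otherwise. Its spectrum lies in $[\mu,2]$. Put $E=I-C/2$, and take the least $J\ge1$ with $2^J\ge(2/\mu)\log(2/\mu)$. Then
$$V:=\frac12\prod_{j<J}\big(I+E^{2^j}\big)=(I-E^{2^J})C^{-1}\quad\text{satisfies}\quad(1-\tfrac\mu2)C^{-1}\preceq V\preceq C^{-1}.$$
Computing $V$ from $C$ takes $O(\log2\kappa)$ matrix products.

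If $s>d$, set $V'=V$. If $s\le d$, set $V'=\mu^{-1}(I-Z^\top VZ)$. In the latter case, the Woodbury identity gives
$$0\preceq V'-\widehat G^{-1}=\mu^{-1}Z^\top(C^{-1}-V)Z\preceq\tfrac12Z^\top C^{-1}Z\preceq\tfrac12I\preceq\widehat G^{-1}.$$
In both cases $\frac12\widehat G^{-1}\preceq V'\preceq2\widehat G^{-1}$. On the event (7), $W=V'/4$ satisfies (1). Condition (P2) is immediate.

**Forming tiles.** Pad with zero coordinates so that $d$ is a power of four, and let $h=\sqrt d$. Initially $Z$ consists of $s$ tiles of shape $1\times d$. In one layer, each pair of vertically adjacent $a\times(d/a)$ tiles can be rearranged into two $2a\times(d/2a)$ tiles. Repeat until the tiles have height $\min\{s,h\}$. This takes $O(\log s)$ layers of constant cost and size $O(s\log s)$.

**Multiplying when $s\ge h$.** The tiles are $h\times h$. Apply the bilinear algorithm recursively, with tiles as its entries. An $r\times r$ product then takes $O(\log(2r/h))$ layers and size $O((r/h)^\omega)$. Each gate either forms a linear combination of $O(1)$ tiles at constant cost, or multiplies two tiles at cost $O(h^3/d)=O(h)$.

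Cut $Z$ into $sd/r^2$ squares of side $r$. The Gram matrix in $C$ is a sum of that many $r\times r$ products. The size needed is of order
$$\frac{sd}{r^2}\Big(\frac r{\sqrt d}\Big)^\omega=s^{\omega/2}\Big(\frac{\min\{s,d\}}{\max\{s,d\}}\Big)^{\omega/2-1}\le s^{\omega/2}.$$
Since $\omega\le3$, the total cost of its multiplication gates is of order at most
$$\frac{sd}{r^2}\Big(\frac rh\Big)^3h=sr\le s^2.$$
Each product used for $V$ obeys the same two bounds, because $sd/r^2\ge1$.

**Multiplying when $s<h$.** There are $s$ tiles of shape $s\times(d/s)$, and an $s\times s$ matrix fits in one vector. Each tile's contribution to $ZZ^\top$ is computed by one gate of cost $O(s)$. So is each product used for $V$. The same two bounds hold.

**Limiting gate cost.** Replace each multiplication gate of cost $c'$ by $\lceil c'/\tau\rceil$ gates that share its scalar multiplications, followed by a sum gate. All gates now have cost $O(\tau)$. This adds size $O(s^{\omega/2}+s^2/\tau)$ for the Gram matrix and for each of the $O(\log2\kappa)$ later products. The bounds on the setup follow.

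**Applying $W$.** The matrix $V$ has at most $s$ tiles, and an element of $\mathbb R^r$ fits in one vector. To multiply by $V$, send the input to one gate per tile and sum the outputs. When $s\le d$, products with $Z$ and $Z^\top$ work in the same way, with one gate per row. All these gates have constant cost. ∎

## Appendix D. Proofs of the efficiency results

Accuracy follows from Theorem 4 in every case. Since $\kappa\le n^{2/3}$, we have $T\kappa=O(\kappa^{3/2})=O(n)$.

We always divide the anchor gradient of stage $t$ among $m_t=\lceil m2^{t-T}\rceil$ gates. The anchor computations then have total size $O(m+T)$, use $O(T)$ layers, and take time
$$O\Big(T+\sum_t\frac{n4^{t-T}+\kappa2^{t-T}}{m2^{t-T}}\Big)=O(T+N).$$
It remains to arrange the inner loops.

### D.1 Proof of Theorem 7

Use the trivial preconditioner, so that $K_t,b_t=O(\gamma_t^{-1/2})$.

**The case $m\le n/\kappa$.** Run each inner loop in a single gate, streaming its samples. The total cost is $O(\kappa)=O(N)$. The stages with $m_t=1$ form an initial segment, and we merge them into one gate. Every other stage has size $O(m2^{t-T})$. The circuit has size $O(m)$, time $O(N)$ and $O(T)$ layers.

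**The case $m>n/\kappa$.** Here $m>\sqrt\kappa$. There are $\sum_tK_t=O(\sqrt\kappa)$ inner steps. Divide each minibatch among $\lceil m/\sqrt\kappa\rceil$ new gates. The circuit has size $O(m)$ and $O(\sqrt\kappa)$ layers. The inner loops take time
$$O\Big(\sum_tK_t\big(1+b_t\sqrt\kappa/m\big)\Big)=O(\sqrt\kappa+\kappa^{3/2}/m)=O(\sqrt\kappa+N).$$

In both cases $T=O(\sqrt\kappa)$, and Lemma 1 completes the proof. ∎

### D.2 Proof of Theorem 8

If $m\le n/\kappa$, the first circuit of D.1 has all the required properties. Assume now that $m>n/\kappa$. Since $\kappa^2\le n$, this implies $m>\kappa$.

We will choose $\mu\le1$ and set $\mu_t=\max\{\mu,\gamma_t\}$. Summing geometric series gives
$$\sum_tK_t=O(T+\sqrt{\mu\kappa}),\qquad\sum_t\frac{K_t}{\mu_t}=O\big(\sqrt{\kappa/\mu}\big),\qquad\sum_t\frac{K_t^2}{\mu_t}=O(\kappa).\tag{8}$$

**The case $\kappa/N\le\sqrt\kappa\,m^{-1/\omega}$.** Take $\mu=\kappa/N^2\le1$ and use Lemma 5. Divide each minibatch among $K_t$ gates. An inner step then has size $O(K_t)$ and time $O(1/\mu_t)$.

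By (8), the inner loops have total size $O(\kappa)=O(m)$, draw $O(\kappa)$ samples and take time $O(N)$. They have $O(T+\kappa/N)$ layers.

**The case $\kappa/N>\sqrt\kappa\,m^{-1/\omega}$.** Use Lemma 6. Choose $\Lambda=\operatorname{polylog}2n$, with $\Lambda\ge1+\log^22n$, so large that the following holds for every $\mu\le1$ and $\tau\ge1$. The $T$ setups together have at most $\Lambda$ layers, time at most $\Lambda\tau$, and size at most $\Lambda(\mu^{-\omega/2}+\mu^{-2}/\tau)$. Set
$$\mu=\frac\Lambda{\min\{m^{2/\omega},\kappa\}},\qquad\tau=\lceil N/\Lambda\rceil .$$
If $\mu>1$, then $\kappa^{2/3}<\Lambda$, and Theorem 7 already gives the result. Otherwise the costs are as follows.

*Size.* The setups have size at most
$$\Lambda^{1-\omega/2}m+\kappa^2/N\le2m.$$
Give each minibatch sample its own gate, for a total size of $O(\kappa)$. By (8), all applications of the preconditioners have total size
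$$O\big(\sqrt{\kappa/\mu}\,\log2\kappa\big)\le O\big(\kappa\log(2\kappa)/\sqrt\Lambda\big)=O(\kappa).$$
The whole circuit therefore has size $O(m)$.

*Samples.* The setups draw $O(\sum_t\gamma_t^{-1}\log2\kappa)=O(\kappa\log2\kappa)=O(n)$ samples.

*Layers and time.* By (8), the number of layers is
$$D=O(\Lambda+T+\sqrt{\mu\kappa})=\tilde O(1+\sqrt\kappa\,m^{-1/\omega}).$$
The setups take time at most $N+\Lambda$, and each inner step takes constant time. The circuit has time $O(N+D)$.

**Conclusion.** Let $Q=\min\{\kappa m/n,\sqrt\kappa\,m^{-1/\omega}\}$. In both cases, Lemma 1 gives constant communication and memory, $\tilde O(1+Q)$ rounds, and runtime $O(N)+\tilde O(1+Q)$.

We have $Q\le n^{1/4}m^{-1/3}\le N^{1/4}$, and $aN^{1/4}\le N+a^{4/3}$ for all $a\ge0$. So the runtime is $O(N+\operatorname{polylog}2n)$.

Finally, a minimum is at most a weighted geometric mean, so
$$Q\le\big(mn^{-1/2}\big)^{\frac1{\omega+1}}\big(n^{1/4}m^{-1/\omega}\big)^{\frac\omega{\omega+1}}=n^{\frac{\omega-2}{4\omega+4}}.$$
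For $\omega=2.372$ the exponent is below $0.0276$, and for $\omega=3$ it equals $1/16$. ∎

### D.3 Proof of Proposition 9

A sum or a broadcast can be performed with one averaging operation. If $m\le n/\kappa$, let one machine run the inner loops. This takes $O(T)$ averaging operations and runtime $O(N)$.

Otherwise $m>\kappa$. If $\kappa/N\le\kappa^{1/3}$, use the local preconditioner with $\mu=\kappa/N^2\le1$, as in D.2. The $O(K_t)=O(m)$ gates of an inner step communicate through $O(1)$ broadcasts and sums. The claim follows from (8).

If $\kappa/N>\kappa^{1/3}$, take $\mu_t=\max\{\kappa^{-1/3},\gamma_t\}$ and use the matrix $W$ of C.2. Here $s=O(\kappa^{1/3}\log2\kappa)=O(m)$. Store $Z$ and all $r\times r$ matrices by rows, with $O(1)$ rows per machine.

To form the Gram matrix, broadcast the rows of $Z$ one at a time while each machine updates its own rows of the result. To multiply two matrices, broadcast the rows of the right factor in the same way. Each such computation takes $O(s)$ averaging operations, $O(s)$ time and $O(1)$ memory. All setups together therefore cost $\tilde O(\kappa^{1/3})$ averaging operations and time, and they draw $O(\kappa\log 2\kappa)=O(n)$ samples.

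Since $b_t=O(\kappa)=O(m)$, an inner step takes $O(1)$ averaging operations and $O(1)$ time, including the application of $W$. By (8), there are $O(T+\kappa^{1/3})$ such steps. ∎
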